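# The value of a poll to a stochastic leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy leader steers $N$ interacting followers over a finite horizon at a quadratic control cost. In the mean-field limit the followers' distribution is a function of the leader's own path, so observing them brings no benefit. We ask what observation is worth at finite $N$. We assume bounded measurable pair interactions and costs, constant non-degenerate noise, independent initial opinions with a known common law, and a leader whose uncontrolled drift does not depend on the followers. A poll of $n$ followers may be noisy, partial and irregular in time, provided that each answer depends only on the respondent's past, the leader's past and private noise. We give a formula for the resulting decrease in the optimal cost, with error $O(N^{-1/6}\,n/N^2)$ uniformly over all such polls and all $1\le n\le N$. For the noisy Hegselmann–Krause model, including its discontinuous kernel, tracking $n$ followers has a value of exact order $n/N^2$. An example shows that this law can fail when the leader is deterministic.

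## 1 Introduction

In leader–follower models of opinion dynamics, one controlled agent influences a large population of interacting agents. Zimper, Djurdjevac, Hartmann, Schütte and Djurdjevac Conrad [19] study the case in which the leader is itself subject to noise. Their leader acts on the empirical measure of all followers. They interpret their numerical controls as strategies updated by periodic polls, and they leave aside polls that are noisy, partial or irregularly timed.

Their limit system suggests a prior question. The conditional law of a follower solves a Fokker–Planck equation driven only by the leader's path. A leader who knows the model can therefore compute this law without asking anyone. *How much is a poll worth to such a leader?*

Our goal is to answer this question and to determine how the answers should be used. Theorem 5.1 does both. In the simplest case, where the leader tracks $n=\theta N$ followers, it says that the optimal cost decreases by
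$$
\frac1N\int\frac{\theta s}{1-\theta+\theta s}\,\nu(ds)+O\Big(N^{-1/6}\,\frac n{N^2}\Big).
$$
Here $\nu$ is a finite measure determined by the mean-field problem. The statement covers the whole range from one respondent to a census. It also limits the additional influence that an agent in this model can obtain by collecting individual data.

**Literature review and our contribution.** Mean-field limits with leaders are derived in [2, 5, 19]. The closest quantitative results compare extreme information structures. Jackson and Lacker [11] bound the gap between distributed and fully informed control by $O(1/N)$ in convex problems where every agent is controlled. Bayraktar, Ekren, He and Zhang [3] consider a planner who applies one common action and sees all private noises. For smooth data they bound the gain over the limit problem by $O(N^{-1/2})$ and show that this order can be attained. They obtain $O(1/N)$ for an additive control with a sufficiently large quadratic cost. A related $O(1/N)$ bound of Bouchard and Tan is discussed in [3, Remark 3.1]. These bounds neither identify the leading constant nor distinguish a sample from a census.

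Samples appear in reinforcement learning, where Anand and Qu [1] bound the loss from substituting $n$ sampled agents for the population by a quantity of order $n^{-1/2}$. In [6] the followers themselves use surveys, and there is no control. Filtering for linear interacting systems is treated in [8]. For static decisions, De Lara and Gossner [7] show that weak information has first-order value at a tie between actions and second-order value when the optimal action varies smoothly. The same distinction separates deterministic from stochastic leaders below.

We make two contributions, both of which appear to be new. The first is an asymptotic solution of the non-linear filtering problem for a general poll (Theorem 4.1). The second is the formula for the value of the poll, together with a nearly optimal control (Theorem 5.1). Neither requires continuity of the coefficients, convexity of the running cost or a smallness condition.

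Several tools are borrowed. The Gibbs representation of the limit problem is classical [4, 9]. The covariance operator is that of Sznitman [17] and Shiga and Tanaka [15]. Our comparison with independent followers uses the entropy method of [10, 12]. Removing one follower is the idea of the cavity method [18]. The second-order expansion in Lemma A.5 is of a kind familiar from exponential utility valuation [14].

**Outline of the paper.** Section 2 defines polls and the control problem. Section 3 introduces the mean-field objects in the formula. Section 4 treats the filtering problem and Section 5 the value of a poll. Section 6 applies the results to opinion dynamics, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Optimal control for the $N$ particle system with a poll

The followers and the leader take values in $\mathbb R^d$ and satisfy
$$
\begin{aligned}
dX^i_t&=\frac1N\sum_{j=1}^N b(t,X^i_t,Y_t,X^j_t)\,dt+\sigma_X\,dB^i_t,\qquad i=1,\dots,N,\\
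dY_t&=\big(c(t,Y_t)+u_t\big)\,dt+\sigma_Y\,dB^Y_t,
\end{aligned}\tag{2.1}
$$
with independent Brownian motions. Let $\mu^N_t$ be the empirical measure of the followers. The leader minimises
$$
J^N(u)=\mathbb E\int_0^T\Big(r(Y_t,\mu^N_t)+\frac\lambda2|u_t|^2\Big)dt,
\qquad r(y,\mu)=\iint\ell(y,x,x')\,\mu(dx)\mu(dx').
$$

**Assumption 2.1.** The functions $b,c,\ell$ are bounded and Borel measurable, and $\ell$ is symmetric in $(x,x')$. The constants $\sigma_X,\sigma_Y,\lambda$ are positive. The point $Y_0$ is deterministic. The $X^i_0$ are i.i.d. with law $g_0$ and independent of the Brownian motions.

This assumption holds throughout, except in Remark 6.4. It includes costs that are linear in $\mu$, and periodic coefficients give models on the torus. Constants $C$ may depend on these data, on $d$ and $T$, and on moment exponents. They never depend on $N$, on the poll or on the leader's path.

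To model response errors, give follower $i$ an independent uniform variable $\zeta^i$. Put
$$
\omega^i=(X^i,\zeta^i)\in E:=\mathcal C\times[0,1],\qquad \mathcal C=C([0,T];\mathbb R^d).
$$
We write $\omega=(x,\zeta)$ for a point of $E$ and set $\mathcal B_t=\sigma(x_{\cdot\wedge t},\zeta)$.

**Definition 2.2.** A *poll* $\pi$ with $n$ respondents consists of Borel maps $o^1,\dots,o^n$ from $[0,T]\times\mathcal C\times E$ to a Polish space, with two properties.

1. The value $o^i(t,y,\omega)$ depends only on $(t,y_{\cdot\wedge t},x_{\cdot\wedge t},\zeta)$.
2. For $s\le t$, $o^i(s,y,\omega)$ is a Borel function of $y_{\cdot\wedge t}$ and $o^i(t,y,\omega)$.

The leader's information is $\mathcal G_t=\sigma\big(Y_{\cdot\wedge t},\,o^i(t,Y,\omega^i):i\le n\big)$.

Thus $o^i(t,Y,\omega^i)$ records everything that follower $i$ has reported by time $t$. The definition allows noisy answers, yes/no questions, random interview times and a fresh sample at each date. It also allows followers to answer only when they are close to the leader. We call $o^i=(x_{\cdot\wedge t},\zeta)$ a *panel*, and a panel with $n=N$ a *census*. The poll with no respondents is denoted by $\emptyset$, and its filtration by $(\mathcal F^Y_t)$.

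We use the weak formulation. Let $\mathbb P^0$ be the law of the system with $u=0$, and let $B^Y$ denote the leader's Brownian motion under this law. It is $(\mathcal F_t^Y)$-adapted. A $(\mathcal G_t)$-predictable process $u$ is *admissible* if $\int_0^T|u_t|^2dt<\infty$ a.s. and the stochastic exponential $\mathcal E(\sigma_Y^{-1}\int u\cdot dB^Y)$ is a $\mathbb P^0$-martingale. This exponential defines the law $\mathbb P^u$ under which $J^N(u)$ is computed.

Let $V^N(\pi)$ be the infimum of $J^N$ over admissible controls. The *value of the poll* is
$$
V^N(\emptyset)-V^N(\pi).
$$

For stochastic calculus we use the usual augmentations. Up to null sets, these change $\mathcal G_t$ at only countably many times. Stochastic integrals and conditional expectations with parameters are taken in jointly measurable versions.

## 3 The mean-field limit and its linearisation

Fix a leader path $y\in\mathcal C$. Let $g^y$ be the law on $E$ of $(X,\zeta)$, where $X_0\sim g_0$, $\zeta$ is an independent uniform variable, and
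$$
dX_t=\bar b_t(X_t)\,dt+\sigma_X\,dW_t,\qquad
\bar b_t(x)=\int b(t,x,y_t,x')\,g^y_t(dx'),\qquad g^y_t=\mathrm{Law}(X_t).\tag{3.1}
$$
McKean–Vlasov equations with constant non-degenerate noise and a bounded drift that is Lipschitz in total variation have a unique weak solution, obtained by Picard iteration [13]. Hence $g^y$ is measurable in $y$, and its restriction to $\mathcal B_t$ depends only on $y_{\cdot\wedge t}$.

Let $P^y$ be the law of $(\omega^1,\dots,\omega^N)$ when $Y$ is frozen at $y$ in (2.1). It is non-anticipating in the same sense, and it is the conditional law of the followers given $Y=y$ under $\mathbb P^0$. We often omit $y$ from the notation.

Put $\varepsilon=\lambda\sigma_Y^2$ and define
$$
\Phi(y)=\int_0^Tr(y_t,g^y_t)\,dt,\qquad
V=-\varepsilon\log\mathbb E^0e^{-\Phi(Y)/\varepsilon},\qquad
d\mathbb P^*=e^{(V-\Phi(Y))/\varepsilon}d\mathbb P^0 .
$$
The error in the running cost is $D=\int_0^Tr(Y_t,\mu^N_t)\,dt-\Phi(Y)$. We write $\mathrm{Ent}$ for relative entropy.

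**Lemma 3.1.** *There is an $(\mathcal F^Y_t)$-predictable control $u^*$, independent of $N$, with $\mathbb P^{u^*}=\mathbb P^*$. For every poll and every admissible $u$,*
$$
J^N(u)=V+\mathbb E^u[D]+\varepsilon\,\mathrm{Ent}(\mathbb P^u|\mathbb P^*).\tag{3.2}
$$

*Proof.* The density of $\mathbb P^*$ is a function of $Y$ bounded away from zero and infinity. Martingale representation therefore gives $u^*$. By Girsanov's theorem, the control cost of $u$ equals
$$
\varepsilon\,\mathrm{Ent}(\mathbb P^u|\mathbb P^0)=\varepsilon\,\mathrm{Ent}(\mathbb P^u|\mathbb P^*)+V-\mathbb E^u\Phi(Y).
$$
Adding the running cost gives (3.2). ∎

The same identity without $D$ shows that $u^*$ is the optimal mean-field control. Under $\mathbb P^*$, the process $B^*=B^Y-\sigma_Y^{-1}\int u^*dt$ is a Brownian motion, and the followers still have conditional law $P^y$.

We next describe how the interaction acts on fluctuations. Let
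$$
\tilde b_t(x,x')=\sigma_X^{-1}\big(b(t,x,y_t,x')-\bar b_t(x)\big),\qquad |\tilde b|\le\Lambda:=2\|b\|_\infty/\sigma_X .
$$
Let $H_t$ be the space of centred $\mathcal B_t$-measurable functions in $L^2(g^y)$, with inner product $\langle\cdot,\cdot\rangle$. Let $A_t$ be the integral operator on $H_t$ with kernel
$$
a_t(\omega,\omega')=\int_0^t\tilde b_s(x_s,x'_s)\cdot dW_s(\omega).
$$
This kernel is centred in each variable. Set
$$
K_t=(I-A_t)^*(I-A_t),\qquad\Sigma_t=K_t^{-1}.
$$
The operator $\Sigma_t$ is the limiting covariance of the fluctuations of the empirical measure on path space [15, 17].

**Lemma 3.2.** *There is $c_0\in(0,1]$, independent of $(t,y)$, such that $c_0I\le\Sigma_t\le c_0^{-1}I$. For self-adjoint $\Theta$ with $0\le\Theta\le I$, the operator $I-\Theta+\Sigma_t\Theta$ has an inverse of norm at most $C$. Moreover,*
$$
\mathcal S_t(\Theta):=\Sigma_t\Theta(I-\Theta+\Sigma_t\Theta)^{-1}\Sigma_t
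=\Sigma_t\Theta^{1/2}\,\Xi^{-1}\,\Theta^{1/2}\Sigma_t,\tag{3.3}
$$
*where $\Xi=I+\Theta^{1/2}(\Sigma_t-I)\Theta^{1/2}$ satisfies $c_0I\le\Xi\le c_0^{-1}I$. The map $\mathcal S_t$ is increasing in the operator order.*

Finally, we identify the fluctuation that matters to the leader. Let $\bar{\mathbb P}$ be the law on $\mathcal C\times E$ obtained by drawing $Y$ as under $\mathbb P^*$ and then $\omega$ from $g^Y$. Put
$$
\phi_t=2\int\ell(y_t,x_t,x')\,g^y_t(dx')-2r(y_t,g^y_t),\qquad
F_t[z]=\int z_t(y,\omega')\cdot\tilde b_t(x'_t,x_t)\,g^y(d\omega').
$$
Both are functions of $(y,\omega)$, centred under $g^y$. Consider the linear backward equation
$$
\Psi_t=\int_t^T\big(\phi_s+F_s[z]\big)ds-\int_t^Tz_s\cdot dW_s-\int_t^Tq_s\cdot dB^*_s.\tag{3.4}
$$

**Lemma 3.3.** *Equation (3.4) has a unique adapted square-integrable solution under $\bar{\mathbb P}$. The variable $\int_0^T(|z_t|^2+|q_t|^2)dt$ has moments of all orders. For almost every $(t,y)$, the components of $q_t(y,\cdot)$ belong to $H_t$.*

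One can read $\Psi_t$ as the marginal cost of a follower and $q_t$ as its sensitivity to the leader's noise. Both lemmas are proved in Appendix A.1.

## 4 Filtering the followers from a poll

Fix $y$. Let $\Pi^i_t$ be conditional expectation under $g^y$ given $o^i(t,y,\cdot)$. It is an orthogonal projection on $H_t$. Set $\Pi^i_t=0$ for $i>n$ and define the *poll operator*
$$
\Theta_t=\frac1N\sum_{i=1}^n\Pi^i_t,\qquad 0\le\Theta_t\le\frac nN I .
$$

Let $m$ be either Lebesgue measure on $[0,T]$ or the unit mass at $T$. For a process $G$ put
$$
\|G\|_p=\Big(\mathbb E\Big[\Big(\int|G_t|^2m(dt)\Big)^{p/2}\Big]\Big)^{1/p}.
$$
In this section the expectation is under $P^y$. We write $[f]_p$ for the same norm under $g^y$. A *test family* is a jointly measurable family $f_t\in H_t$ with $[f]_p<\infty$ for all $p$.

We estimate $\mu^N(f_t):=\frac1N\sum_{i=1}^Nf_t(\omega^i)$ by
$$
\hat f_t=\frac1N\sum_{i=1}^n(\Pi^i_th_t)(\omega^i),\qquad
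h_t=(I-\Theta_t+\Sigma_t\Theta_t)^{-1}\Sigma_tf_t.\tag{4.1}
$$
Each summand is a function of one respondent's record. The relevant scales are
$$
\delta=\frac{\sqrt n}N,\qquad\eta=\frac1N\Big(\frac nN\Big)^{1/6},\qquad\text{so that}\quad \delta^2\le\eta\le\frac1N\le\delta .
$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $p\ge2$. There are $C$ and $p'$ such that the following holds for every $y$, every poll with $1\le n\le N$ respondents and every test family $f$. With $\mathcal O_t=\sigma(o^i(t,y,\omega^i):i\le n)$,*
$$
\|\mathbb E\mu^N(f)\|_2\le\frac CN[f]_{p'},\qquad
\|\hat f\|_p+\big\|\mathbb E[\mu^N(f)|\mathcal O]\big\|_p\le C\delta[f]_{p'},\tag{4.2}
$$
$$
\big\|\mathbb E[\mu^N(f)|\mathcal O]-\mathbb E\mu^N(f)-\hat f\big\|_2\le C\eta[f]_{p'},\tag{4.3}
$$
$$
\Big|\,\|\hat f\|_2^2-\frac1N\int\langle f_t,\mathcal S_t(\Theta_t)f_t\rangle\,m(dt)\Big|\le C\delta\eta[f]_{p'}^2.\tag{4.4}
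$$

The proof is in Appendix A.2. For a panel of non-interacting followers, $\hat f$ is the sample mean multiplied by $n/N$. The operator in (4.1) accounts for what the answers reveal about everyone else.

## 5 The value of a poll

Operators act on $q_t$ componentwise, and inner products are summed over components. Define
$$
\mathcal W(\pi)=\frac1{2\lambda\sigma_Y^2}\,\mathbb E^*\int_0^T\langle q_t,\mathcal S_t(\Theta_t)q_t\rangle\,dt .
$$
The poll and the population size enter only through $\Theta$. Let $\hat q$ be the estimator (4.1) for $f=q$, evaluated at $y=Y$. It is $(\mathcal G_t)$-adapted, and we take a predictable version.

**Theorem 5.1.** *Under Assumption 2.1 there is a constant $C$ such that, for all $1\le n\le N$ and every poll $\pi$ with $n$ respondents,*
$$
\Big|V^N(\emptyset)-V^N(\pi)-\frac{\mathcal W(\pi)}N\Big|
\le C\,n^{2/3}N^{-13/6}\le CN^{-1/6}\frac n{N^2}.\tag{5.1}
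$$
*Let $\tau$ be the exit time of $\mathcal E(-\varepsilon^{-1}\int\hat q\cdot dB^*)$ from $(\frac12,2)$, capped at $T$. The control*
$$
\hat u_t=u^*_t-\frac{1}{\lambda\sigma_Y}\,\hat q_t\,\mathbf 1_{\{t\le\tau\}}
$$
*is admissible and satisfies $J^N(\hat u)\le V^N(\pi)+C(N^{-2}+n^{3/2}N^{-3})$.*

The proof is in Appendix A.3. The error for $\hat u$ is $o(n/N^2)$ whenever $n\to\infty$. A first consequence is that the contributions of respondents add up in a small poll.

**Corollary 5.2.** *Let $w_i=\frac1{2\varepsilon}\mathbb E^*\int_0^T\|\Pi^i_t\Sigma_tq_t\|_{H_t}^2dt$. Then*
$$
c_0\sum_{i\le n}w_i\le N\mathcal W(\pi)\le c_0^{-1}\sum_{i\le n}w_i ,
$$
*and*
$$
V^N(\emptyset)-V^N(\pi)=\frac1{N^2}\sum_{i\le n}w_i+O\Big(\frac n{N^2}\Big(N^{-1/6}+\frac nN\Big)\Big).
$$
*If two polls satisfy $\Theta_t\le\Theta'_t$ for all $(t,y)$, then $\mathcal W(\pi)\le\mathcal W(\pi')$.*

*Proof.* Combine (5.1) with Lemma 3.2, noting that $w_i\le C$ and $\|\Xi^{-1}-I\|\le Cn/N$. ∎

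**Corollary 5.3.** *Define a finite measure $\nu$ on $[c_0,c_0^{-1}]$ by*
$$
\int\varphi\,d\nu=\frac1{2\varepsilon}\mathbb E^*\int_0^T\langle q_t,\Sigma_t\varphi(\Sigma_t)q_t\rangle\,dt .
$$
*For a panel of size $n$ we have $\mathcal W(\pi)=\kappa(n/N)$, where*
$$
\kappa(\theta)=\int\frac{\theta s}{1-\theta+\theta s}\,\nu(ds).\tag{5.2}
$$

*Proof.* For a panel, $\Theta_t=(n/N)I$. Apply the spectral theorem to (3.3). ∎

The integrand in (5.2) is concave in $\theta$ for $s>1$ and convex for $s<1$. Fluctuations that the interaction amplifies therefore give diminishing returns to polling, while fluctuations that it damps give increasing returns.

**Remark 5.4.** Selecting $n$ respondents adaptively cannot beat a panel of size $n$. Suppose the leader chooses distinct indices $I_1,\dots,I_n$, with $I_k$ a function of $(Y,\omega^{I_1},\dots,\omega^{I_{k-1}})$. Suppose the control is a non-anticipating functional of $(Y,\omega^{I_1},\dots,\omega^{I_n})$ and is admissible for the census.

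Each event $\{I=i\}$ has the form $\{(Y,\omega^{i_1},\dots,\omega^{i_n})\in C_i\}$, where the sets $C_i$ form a partition. Summing over $i$ and using exchangeability shows that $(Y,\omega^{I_1},\dots,\omega^{I_n},\mu^N)$ and $(Y,\omega^1,\dots,\omega^n,\mu^N)$ have the same law under $\mathbb P^0$. The same functional applied to the panel therefore has the same cost.

## 6 Application to the noisy Hegselmann–Krause model

For (5.2) to give the exact order of the value, we need $\nu\ne0$. This holds for linear Lipschitz costs that couple the leader to the followers.

**Proposition 6.1.** *Let Assumption 2.1 hold with $r(y,\mu)=\int\ell_0(y,x)\mu(dx)$. Suppose $\ell_0$ is bounded, Lipschitz and not of the form $\ell_1(y)+\ell_2(x)$. Then $q\ne0$, and hence $\nu\ne0$.*

The proof is in Appendix A.4. The consensus problem of [19, Section 6], lifted from the unit torus to $\mathbb R$, has $c=0$ and
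$$
b(t,x,y,x')=k_F\,a_R(x'-x)+k_L\,a_R(y-x),\qquad\ell_0(y,x)=\mathrm{dist}(y-x,\mathbb Z)^2 .
$$
Here $k_F,k_L$ are interaction strengths and $R<1/2$ is the confidence radius. The function $a_R$ is the periodic extension of $x\mathbf 1_{\{|x|\le R\}}$, or its regularisation used in [19].

**Corollary 6.2.** *For this model, with any positive noise strengths, there are $c_1,C_1,N_0>0$ such that every panel $\pi$ with $1\le n\le N$ and $N\ge N_0$ satisfies*
$$
c_1\frac n{N^2}\le V^N(\emptyset)-V^N(\pi)\le C_1\frac n{N^2}.
$$
*The upper bound holds for every poll with $n$ respondents.*

*Proof.* Proposition 6.1 gives $\kappa(1)>0$, and (5.2) gives $c_0\theta\kappa(1)\le\kappa(\theta)\le c_0^{-1}\theta\kappa(1)$. Apply (5.1). Every poll carries at most the information of the panel with the same respondents. ∎

Both diminishing and increasing returns occur, as a trigonometric interaction shows.

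**Example 6.3.** Take $d=\sigma_X=\sigma_Y=1$, $c=0$, $b=\alpha\sin(x'-x)$, $\ell_0=-\cos(y-x)$ and $g_0$ uniform on $[0,2\pi)$. Then $\bar b=0$, $\Phi=0$ and $u^*=0$. Itô's formula shows that (3.4) is solved by
$$
\Psi_t=-\psi_\alpha(t)\cos(Y_t-X_t),\qquad q_t=-z_t=\psi_\alpha(t)\sin(Y_t-X_t),\qquad
\psi_\alpha(t)=\int_0^{T-t}e^{-(1-\alpha/2)s}ds .
$$
For fixed $(t,y)$, the $dW_s$-integrand of $q_t$ is $-\psi_\alpha(t)e^{-(t-s)/2}\cos(y_t-X_s)$. That of $A_tq_t$ is $\alpha/2$ times this. Hence
$$
\langle q_t,A_tq_t\rangle=\tfrac\alpha4\psi_\alpha(t)^2(1-e^{-t}).
$$
Since $\Sigma_t=I+A_t+A_t^*+O(\alpha^2)$, differentiating (5.2) gives, uniformly on $[0,1]$,
$$
\kappa''(\theta)=-\frac\alpha{2\lambda}\int_0^T\psi_0(t)^2(1-e^{-t})\,dt+O(\alpha^2).
$$
So $\kappa$ is strictly concave for weak attraction and strictly convex for weak repulsion.

**Remark 6.4.** The leader's noise cannot be dropped. Take $d=1$, $\sigma_Y=0$, $b=c=0$, $Y_0=0$, $g_0$ uniform on $\{\pm1\}$, and
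$$
\ell_0(y,x)=-M\min(y^2,1)+\tanh y\,\tanh x .
$$
Use the strong formulation $\dot Y=u$. Without a poll, the leader minimises $\int_0^T(\frac\lambda2\dot y^2-M\min(y^2,1))dt$. For large $M$ the minimum is negative, so there are minimisers $\pm y^*$ with $y^*\ge0$ and $y^*\not\equiv0$.

A leader who knows $S=\sum_{i\le n}X^i_0$ can choose the sign opposite to that of $S$. This lowers the cost by
$$
\frac{\mathbb E|S|}N\int_0^T\tanh(y^*_t)\,\mathbb E\tanh(1+\sigma_XB^1_t)\,dt,
$$
which is of order $\sqrt n/N$. A similar choice of sign under full observation appears in [3, Proposition 3.1].

## 7 Conclusion and outlook

To leading order, the value of a poll to a stochastic leader is determined by three objects. The process $q$ describes what the leader needs to know, $\Sigma$ describes how the population fluctuates, and $\Theta$ describes what the poll measures. The design of a poll thus becomes an optimisation over $\Theta$ in the mean-field model.

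We have not treated a leader whose drift depends on the followers, or state-dependent noise. If questions depend on other respondents' answers, we have only the upper bound of Remark 5.4. Our leader also knows $g_0$ and the coefficients. A poll used to learn these serves a different purpose, and its value is not described here.

## Appendix

### A.1 Proofs for Section 3

*Proof of Lemma 3.2.* For $f\in H_t$ and $s\le t$, Itô's isometry and the Cauchy–Schwarz inequality give
$$
\|\mathbb E_g[A_tf|\mathcal B_s]\|^2\le\Lambda^2\int_0^s\|\mathbb E_g[f|\mathcal B_{s'}]\|^2ds' .
$$
Iterating yields $\|A_t^k\|^2\le(\Lambda^2T)^k/k!$. Hence $I-A_t$ and its inverse are uniformly bounded, which gives $c_0$.

The bounds on $\Xi$ follow from $\Xi=I-\Theta+\Theta^{1/2}\Sigma_t\Theta^{1/2}$. Direct multiplication shows that
$$
(I-\Theta+\Sigma_t\Theta)^{-1}=I-(\Sigma_t-I)\Theta^{1/2}\Xi^{-1}\Theta^{1/2}.
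$$
This gives the norm bound and (3.3). If $\|\Theta\|<1$, then
$$
\Sigma_t-\mathcal S_t(\Theta)=\big(K_t-I+(I-\Theta)^{-1}\big)^{-1},
$$
which decreases in $\Theta$. Monotonicity in general follows by continuity. ∎

*Proof of Lemma 3.3.* The law $\bar{\mathbb P}$ is equivalent to the law with zero drifts. Therefore $(W,B^*)$ has the martingale representation property, with initial $\sigma$-field $\sigma(X_0,\zeta)$.

For an interval $J$ and $p\ge2$, the inequalities of Minkowski and Jensen give
$$
\Big\|\int_JF_s[z]\,ds\Big\|_{L^p}\le\Lambda|J|^{1/2}\Big\|\Big(\int_J|z_s|^2ds\Big)^{1/2}\Big\|_{L^p}.\tag{A.1}
$$
Fix a terminal value in $L^p$ at the right end of $J$. Map $z$ to the $dW$-integrand on $J$ of this value plus $\int_J(\phi+F[z])ds$. By (A.1) and the Burkholder–Davis–Gundy (BDG) inequality, this map is a contraction when $|J|$ is small. Solving backwards on finitely many intervals gives a unique solution for each $p$. These solutions agree by uniqueness for $p=2$.

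Multiply (3.4) at $t=0$ by $\int_0^Tv\cdot dB^*$, where $v$ is bounded and $(\mathcal F^Y_t)$-predictable. Since $\phi$ and $F[z]$ are centred given $Y$, taking expectations gives $\bar{\mathbb E}\int_0^Tv_t\cdot q_t\,dt=0$. Thus $q_t(y,\cdot)$ is centred for almost every $(t,y)$. ∎

### A.2 Proofs for Section 4

Fix $y$, and write $P=P^y$ and $Q=(g^y)^{\otimes N}$. Put
$$
\tilde b^{ij}_t=\tilde b_t(X^i_t,X^j_t),\qquad\beta^i_t=\frac1N\sum_j\tilde b^{ij}_t,\qquad W^i=W(\omega^i).
$$
The $W^i$ are independent Brownian motions under $Q$. The $B^i=W^i-\int\beta^i dt$ are independent Brownian motions under $P$.

We use two standard facts for $p\ge2$. First, let $G_i$ and $G_{ij}$ be Hilbert space valued functions that are centred in each variable. Burkholder's inequality, applied once and twice respectively, gives
$$
\Big\|\sum_iG_i(\omega^i)\Big\|^2_{L^p(Q)}\le C\sum_i\|G_i\|_{L^p}^2,\qquad
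\Big\|\sum_{i\ne j}G_{ij}(\omega^i,\omega^j)\Big\|^2_{L^p(Q)}\le C\sum_{i\ne j}\|G_{ij}\|^2_{L^p}.\tag{A.2}
$$
Second, Stein's inequality [16] states that for any filtration $(\mathcal H_t)$,
$$
\big\|(\mathbb E[G_t|\mathcal H_t])_t\big\|_p\le C\|G\|_p .\tag{A.3}
$$
It follows by testing $\int\mathbb E[|G_t|^2|\mathcal H_t]\,m(dt)$ against non-negative elements of the dual of $L^{p/2}$ and using Doob's inequality.

The first lemma transfers moment bounds from $Q$ to $P$, at the price of a larger exponent.

**Lemma A.1.** *There is $\gamma\ge1$, independent of $N$ and $y$, such that $\mathbb E_PG\le e\,(\mathbb E_QG^\gamma)^{1/\gamma}$ for all $G\ge0$.*

*Proof.* Under $Q$ and given $\omega^1$, $N\beta^1_t$ is a bounded vector plus a sum of $N-1$ independent, centred, bounded vectors. The inequalities of Jensen and Hoeffding give $a=a(\Lambda,d)>0$ with
$$
\mathbb E_Q\exp\Big(a\sum_i|\beta^i_t|^2\Big)\le\mathbb E_Q\exp\big(aN|\beta^1_t|^2\big)\le2.\tag{A.4}
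$$

Let $\varphi$ be bounded and let $P'$ be the probability measure proportional to $e^\varphi P$. Under $P'$, each $W^i$ has some drift $\alpha^i$. Let $\mathsf h(t)$ be the entropy of $P'$ relative to $Q$ on $\mathcal B_t^{\otimes N}$. Then
$$
\mathsf h(t)=\mathsf h(0)+\tfrac12\mathbb E_{P'}\int_0^t\sum_i|\alpha^i_s|^2ds,\qquad
\mathrm{Ent}(P'|P)=\mathsf h(0)+\tfrac12\mathbb E_{P'}\int_0^T\sum_i|\alpha^i_s-\beta^i_s|^2ds,
$$
and both are finite. The entropy inequality and (A.4) imply
$$
\mathsf h(t)\le2\,\mathrm{Ent}(P'|P)+\mathbb E_{P'}\int_0^t\sum_i|\beta^i_s|^2ds
\le2\,\mathrm{Ent}(P'|P)+\frac1a\int_0^t(\mathsf h(s)+\log2)\,ds .
$$
Grönwall's lemma gives $\mathrm{Ent}(P'|Q)\le\gamma(\mathrm{Ent}(P'|P)+1)$. By the Gibbs variational principle,
$$
\log\mathbb E_Pe^\varphi=\mathbb E_{P'}\varphi-\mathrm{Ent}(P'|P)\le1+\gamma^{-1}\log\mathbb E_Qe^{\gamma\varphi}.
$$
Truncation extends this to all $G\ge0$. ∎

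By Itô's isometry, $I-K_t=A_t+A_t^*-A_t^*A_t$ has the kernel
$$
k_t(\omega,\omega')=a_t(\omega,\omega')+a_t(\omega',\omega)-\int_0^t\Gamma_s(x_s,x'_s)\,ds,\qquad
\Gamma_s(x,x')=\int\tilde b_s(v,x)\cdot\tilde b_s(v,x')\,g_s(dv).
$$
This kernel is symmetric and centred in each variable. By BDG, each moment of $k^*=\sup_t|k_t|$ under $g\otimes g$ is bounded uniformly in $y$.

To remove follower $j$ from the interaction, define
$$
M^j=\int\beta^j\cdot dB^j+\frac1N\sum_{i\ne j}\int\tilde b^{ij}\cdot dB^i,\qquad L^j=\mathcal E(-M^j).
$$

**Lemma A.2.** *Under $L^j_TP$, the variable $\omega^j$ has law $g$ and is independent of the other followers. Moreover,*
$$
e^j_t:=L^j_t-1+\frac1N\sum_{i\ne j}k_t(\omega^j,\omega^i)
\quad\text{satisfies}\quad\big\|\sup_t|e^j_t|\big\|_{L^p(P)}\le\frac CN\quad\text{for every }p\ge2.
$$

*Proof.* By Girsanov's theorem, $X^j$ has drift $\bar b_t(X^j_t)$ under $L^j_TP$. For $i\ne j$, the drift of $X^i$ is $\bar b_t(X^i_t)+\frac{\sigma_X}N\sum_{l\ne j}\tilde b^{il}_t$. The two systems are decoupled and their initial data are independent. Uniqueness in law gives the first assertion.

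Below, $O(\cdot)$ refers to the supremum over time, measured in every $L^p(P)$. The bracket $\langle M^j\rangle$ is bounded by $2\Lambda^2T$, so $L^j=O(1)$. By (A.4) and Lemma A.1, the bracket is also $O(1/N)$. Two applications of BDG now give
$$
L^j-1=-\int L^j\,dM^j=O(N^{-1/2}),\qquad L^j-1+M^j=-\int(L^j-1)\,dM^j=O(1/N).
$$

Substituting $dB^i=dW^i-\beta^idt$ in $M^j$, we obtain
$$
\begin{aligned}
M^j_t={}&\frac1N\sum_{i\ne j}\big(a_t(\omega^j,\omega^i)+a_t(\omega^i,\omega^j)\big)
-\frac1{N^2}\sum_{i\ne j}\sum_l\int_0^t\tilde b^{ij}_s\cdot\tilde b^{il}_s\,ds\\
&+\frac1N\int_0^t\tilde b^{jj}_s\cdot dW^j_s-\int_0^t|\beta^j_s|^2ds .
\end{aligned}
$$
The second line is $O(1/N)$, as is the contribution of $l\in\{i,j\}$ to the double sum.

For distinct $i,j,l$, the variable $\tilde b^{ij}_s\cdot\tilde b^{il}_s-\Gamma_s(X^j_s,X^l_s)$ is bounded. Given $\omega^j$, it is centred under $Q$ in each of $\omega^i$ and $\omega^l$. By (A.2) and Lemma A.1, the normalised double sum therefore equals $\frac1N\sum_{l\ne j}\int_0^t\Gamma_s(X^j_s,X^l_s)ds+O(1/N)$. Hence $M^j_t=\frac1N\sum_{i\ne j}k_t(\omega^j,\omega^i)+O(1/N)$, which completes the proof. ∎

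For test families $v^1,\dots,v^N$ with average $\bar v$, put
$$
\mathcal R_t[v^1,\dots,v^N]=\frac1N\sum_jv^j_t(\omega^j)(L^j_t-1)+\mu^N\big((I-K_t)\bar v_t\big).\tag{A.5}
$$
When all $v^j$ equal $v$ we write $\mathcal R[v]$. This is a symmetric function of the followers.

**Lemma A.3.** *If at most $n'$ of the $v^j$ are non-zero, then for every $p\ge2$ and a suitable $p'$,*
$$
\|\mathcal R[v^1,\dots,v^N]\|_p\le C\sqrt{n'}\,N^{-3/2}\max_j[v^j]_{p'} .
$$

*Proof.* Suppressing time, we have
$$
\begin{aligned}
\mathcal R={}&\frac1N\sum_jv^j(\omega^j)e^j+\frac1{N^2}\sum_j((I-K)v^j)(\omega^j)\\
&-\frac1{N^2}\sum_j\sum_{i\ne j}\Big(v^j(\omega^j)k(\omega^j,\omega^i)-((I-K)v^j)(\omega^i)\Big).
\end{aligned}
$$
The Cauchy–Schwarz inequality gives
$$
|((I-K_t)v_t)(\omega)|\le\|k^*(\omega,\cdot)\|_{L^2(g)}\|v_t\|_{L^2(g)}.\tag{A.6}
$$
By Hölder's inequality and Lemmas A.1 and A.2, the first line has norm at most $Cn'N^{-2}\max_j[v^j]_{p'}$. The second line has at most $n'N$ non-zero summands. Each takes values in $L^2(m)$ and is centred in both variables under $Q$. The claim follows from (A.2) and Lemma A.1. ∎

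The last lemma says that a small sample reveals little about a symmetric function.

**Lemma A.4.** *Let $G$ be a symmetric function of $(\omega^1,\dots,\omega^N)$ with values in a separable Hilbert space. For $1\le n\le N$,*
$$
\big\|\mathbb E_P[G|\omega^1,\dots,\omega^n]-\mathbb E_PG\big\|_{L^2(P)}\le C(n/N)^{1/6}\|G\|_{L^4(P)} .
$$

*Proof.* Call the variable on the left $Z$, and put $\psi=Z/|Z|$, with $\psi=0$ where $Z=0$. Let $\psi_1,\dots,\psi_l$ be this function evaluated on $l=\lfloor N/n\rfloor$ disjoint blocks of $n$ followers. By exchangeability,
$$
\mathbb E_P|Z|=\mathbb E_P\Big[(G-\mathbb E_PG)\cdot\frac1l\sum_{k=1}^l(\psi_k-\mathbb E_Q\psi)\Big].
$$
The $\psi_k$ are bounded, and they are independent under $Q$. Thus (A.2) and Lemma A.1 give $\mathbb E_P|Z|\le Cl^{-1/2}\|G\|_{L^2(P)}$. Conclude using $\|Z\|_{L^2}\le\|Z\|_{L^1}^{1/3}\|Z\|_{L^4}^{2/3}$. ∎

*Proof of Theorem 4.1.* We suppress the factors $[f]_{p'}$, increasing $p'$ when necessary. Put $w=\Sigma f$. The definition of $h$ is equivalent to
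$$
h-f=(I-K)(I-\Theta)h.\tag{A.7}
$$
Lemma 3.2 gives $\|h_t\|_{L^2(g)}\le C\|f_t\|_{L^2(g)}$. Then (A.6) and (A.7) give $[h]_p\le C[f]_p$. Taking $\Theta=0$ gives the same bound for $w$, and (A.3) gives it for each $\Pi^jh$.

*Step 1: the mean.* Since $(I-K)w=w-f$, (A.5) reads
$$
\mu^N(f)=\frac1N\sum_jw(\omega^j)L^j-\mathcal R[w].\tag{A.8}
$$
The sum has mean zero by Lemma A.2. Lemma A.3 now gives the first bound in (4.2). Applied to $\Theta h$, this bound and exchangeability yield
$$
\|\mathbb E\hat f\|_2=\|\mathbb E\mu^N(\Theta h)\|_2\le Cn/N^2\le C\eta.\tag{A.9}
$$
Also $\|\hat f\|_p\le C\delta$, by (A.2) and Lemma A.1.

*Step 2: the conditional mean.* Take $v^j=(I-\Pi^j)h$. By (A.5) and (A.7),
$$
\mu^N(f)=\hat f+\frac1N\sum_jv^j(\omega^j)L^j-\mathcal R[h]+\mathcal R',\qquad
\mathcal R'=\mathcal R[\Pi^1h,\dots,\Pi^Nh].
$$
For bounded $\mathcal O_t$-measurable $G$ we have $\mathbb E[v^j_t(\omega^j)L^j_tG]=0$. Indeed, Lemma A.2 allows us to integrate first over $\omega^j$ under $g$, and $v^j_t$ is orthogonal to every function of follower $j$'s record. Hence
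$$
\mathbb E[\mu^N(f_t)|\mathcal O_t]=\hat f_t+\mathbb E\big[\mathcal R'_t-\mathcal R_t[h]\,\big|\,\mathcal O_t\big].\tag{A.10}
$$
Lemma A.3 gives $\|\mathcal R[h]\|_p\le C/N$ and $\|\mathcal R'\|_p\le C\sqrt nN^{-3/2}\le C\eta$. Together with (A.3), this completes the proof of (4.2).

To obtain (4.3), subtract the mean from (A.10). Use (A.9) for $\hat f$, the preceding bound for $\mathcal R'$, and Lemma A.4 for $\mathcal R[h]$. The last step uses $\mathcal O_t\subset\sigma(\omega^1,\dots,\omega^n)$.

*Step 3: the second moment.* Since $\hat f_t$ is $\mathcal O_t$-measurable, (4.3) gives
$$
\|\hat f\|_2^2=\mathbb E\int\hat f_t\,\big(\mu^N(f_t)-\mathbb E\mu^N(f_t)\big)\,m(dt)+O(\delta\eta).
$$
Insert (A.8). The term $\mathcal R[w]-\mathbb E\mathcal R[w]$ contributes $O(\delta\eta)$ by Lemma A.4, because $\hat f$ depends only on the respondents. By Lemma A.2, for $m$-almost every $t$,
$$
\mathbb E\big[(\Pi^i_th_t)(\omega^i)\,w_t(\omega^j)L^j_t\big]=\mathbf 1_{\{i=j\}}\langle\Pi^j_th_t,w_t\rangle .
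$$
The remaining term is therefore $\frac1N\int\langle\Theta_th_t,\Sigma_tf_t\rangle\,m(dt)$, which proves (4.4). ∎

### A.3 Proofs for Section 5

Expectations and norms are now under $\mathbb P^*$, and process norms use Lebesgue measure. Since $P^y$ is non-anticipating, conditioning a variable determined by time $t$ on $\mathcal G_t$ amounts to conditioning on $\mathcal O_t$ under $P^y$ and setting $y=Y$. By Lemma 3.3, the estimates of Theorem 4.1 for $f=q$ can be integrated over $y$.

For $Z\in L^2$, write its orthogonal projection onto the stochastic integrals against $B^*$ with $(\mathcal G_t)$-predictable integrands as $\int_0^T(\mathsf T^\pi Z)_t\cdot dB^*_t$. Put
$$
\xi^\pi=\mathsf T^\pi D,\qquad D^\pi=\mathbb E[D|\mathcal G_T]-\mathbb ED .
$$

**Lemma A.5.** *For every poll, including $\emptyset$,*
$$
\Big|V^N(\pi)-J^N(u^*)+\frac1{2\varepsilon}\|\xi^\pi\|_2^2\Big|\le C\|D^\pi\|_3^3.\tag{A.11}
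$$
*Let $\chi$ be $(\mathcal G_t)$-predictable with $\|\chi\|_3<\infty$. Define $u^\chi$ as $\hat u$ was defined, with $\chi$ in place of $\hat q$. Then $u^\chi$ is admissible and*
$$
J^N(u^\chi)-J^N(u^*)\le-\frac{\|\xi^\pi\|_2^2}{2\varepsilon}+\frac{\|\chi-\xi^\pi\|_2^2}\varepsilon+C\|\chi\|_3\|D^\pi\|_3^2.\tag{A.12}
$$

*Proof.* The Kunita–Watanabe decomposition gives $\mathbb E[D^\pi|\mathcal G_t]=M_t+M^\perp_t$. Here $M=\int\xi^\pi\cdot dB^*$, and $M^\perp$ is a mean-zero martingale strongly orthogonal to $B^*$. Since $M$ is continuous, the quadratic variations add. The BDG and Doob inequalities give
$$
\|\xi^\pi\|_3+\big\|\sup_t|M_t|\big\|_3\le C\|D^\pi\|_3.\tag{A.13}
$$

For admissible $u$, the density process of $\mathbb P^u$ relative to $\mathbb P^*$ is $\rho=\mathcal E(\sigma_Y^{-1}\int(u-u^*)\cdot dB^*)$. It is $(\mathcal G_t)$-adapted, so (3.2) becomes
$$
J^N(u)-J^N(u^*)=\mathbb E[\rho_TD^\pi]+\varepsilon\,\mathbb E[\rho_T\log\rho_T].\tag{A.14}
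$$

*Lower bound.* Let $\tau_1$ be the first time that $|M|=1$, capped at $T$. Since $D^\pi$ is bounded, so is $M^\perp_{\cdot\wedge\tau_1}$. Its product with $\rho$ is a local martingale of class (D). Hence $\mathbb E[\rho_TM^\perp_{\tau_1}]=0$.

We may therefore replace $D^\pi$ in (A.14) by $Z=D^\pi-M^\perp_{\tau_1}$. This variable is centred, bounded by $C$, and equal to $M_T$ on $\{\tau_1=T\}$. The Gibbs variational principle and Taylor's formula give
$$
J^N(u)-J^N(u^*)\ge-\varepsilon\log\mathbb Ee^{-Z/\varepsilon}\ge-\frac{\mathbb EZ^2}{2\varepsilon}-C\,\mathbb E|Z|^3 .
$$
For $k=2,3$ we have $\mathbb E|Z|^k\le\mathbb E|M_T|^k+C\,\mathbb P^*(\tau_1<T)$. By (A.13), $\mathbb P^*(\tau_1<T)\le C\|D^\pi\|_3^3$. This proves the lower bound on $V^N(\pi)$ in (A.11).

*Upper bound.* For $u=u^\chi$ we have $\frac12\le\rho\le2$, so the control is admissible. By Itô's formula, (A.14) equals
$$
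\frac1{2\varepsilon}\,\mathbb E\int_0^\tau\rho_t\big(|\chi_t-\xi^\pi_t|^2-|\xi^\pi_t|^2\big)dt .
$$
Moreover, $\sup_t|1-\rho_t\mathbf 1_{\{t\le\tau\}}|\le2\sup_t|\rho_t-1|$. By BDG, the right side has $L^3$ norm at most $C\|\chi\|_3$. Hölder's inequality and (A.13) give (A.12). Taking $\chi=\xi^\pi$ completes the proof of (A.11). ∎

*Proof of Theorem 5.1. Step 1: the third moment.* Let $\ell^\circ_t$ be $\ell(y_t,\cdot,\cdot)$ centred in both variables under $g_t$. A superscript $i$ denotes evaluation at $(Y,\omega^i)$. Then
$$
D=\frac1N\sum_i\int_0^T\phi^i_t\,dt+\frac1{N^2}\sum_{i,j}\int_0^T\ell^\circ_t(X^i_t,X^j_t)\,dt .
$$
The second term is $O(1/N)$ in every $L^p$, by (A.2) and Lemma A.1. Apply (4.2) to the first term, with $m$ the unit mass at $T$. This gives
$$
\|D^\emptyset\|_3\le C/N,\qquad\|D^\pi\|_3\le C\delta.\tag{A.15}
$$

*Step 2: decomposition of $D$.* Equation (3.4) holds for each $(Y,\omega^i)$ when the followers are conditionally independent with law $g^Y$. It therefore also holds under the equivalent measure $\mathbb P^*$. Average it over $i$ at $t=0$ and use $dW^i=dB^i+\beta^idt$ to obtain
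$$
D=\frac1N\sum_i\Big(\Psi^i_0+\int_0^Tz^i_t\cdot dB^i_t\Big)+\int_0^T\mu^N(q_t)\cdot dB^*_t+\mathcal R_D,\tag{A.16}
$$
where
$$
\mathcal R_D=\frac1{N^2}\sum_{i,j}\int_0^T\Big(z^i_t\cdot\tilde b^{ij}_t-F_t[z]^j+\ell^\circ_t(X^i_t,X^j_t)\Big)dt .
$$
For fixed $y$, $\mathcal R_D$ is symmetric in the followers. By the definition of $F$, its off-diagonal summands are centred in both variables under $Q$. There are only $N$ diagonal summands. Thus (A.2) and Lemmas A.1 and 3.3 give $\|\mathcal R_D\|_4\le C/N$.

*Step 3: projection.* The first term of (A.16) is orthogonal to all stochastic integrals against $B^*$. The image of the second under $\mathsf T^\pi$ is $\mathbb E[\mu^N(q_t)|\mathcal G_t]$. Martingale representation in $(\mathcal F^Y_t)$ gives $\mathsf T^\pi\mathbb E[\mathcal R_D|Y]=\mathsf T^\emptyset\mathcal R_D$. Consequently
$$
\xi^\pi_t-\xi^\emptyset_t=\mathbb E[\mu^N(q_t)|\mathcal G_t]-\mathbb E[\mu^N(q_t)|\mathcal F^Y_t]
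+\big(\mathsf T^\pi(\mathcal R_D-\mathbb E[\mathcal R_D|Y])\big)_t .
$$
Since $\|\mathsf T^\pi Z\|_2\le\|\mathbb E[Z|Y,\omega^1,\dots,\omega^n]\|_2$, Lemma A.4 bounds the norm of the last term by $C\eta$. Using (4.3), and (4.2) for $\xi^\emptyset$, we find
$$
\|\xi^\pi-\xi^\emptyset-\hat q\|_2\le C\eta,\qquad\|\xi^\emptyset\|_2\le C/N.\tag{A.17}
$$

*Step 4: conclusion.* The two spaces of stochastic integrals are nested. Pythagoras' theorem, (A.17), (4.2) and (4.4) give
$$
\|\xi^\pi\|_2^2-\|\xi^\emptyset\|_2^2=\|\xi^\pi-\xi^\emptyset\|_2^2
=\|\hat q\|_2^2+O(\delta\eta)=\frac{2\varepsilon}N\mathcal W(\pi)+O(\delta\eta).
$$
Apply (A.11) to $\pi$ and to $\emptyset$, and subtract. By (A.15), the additional error is $O(\delta^3)$. Since $\delta^3\le\delta\eta=n^{2/3}N^{-13/6}$, this proves (5.1).

Finally, $\|\hat q-\xi^\pi\|_2\le C/N$ by (A.17), and $\|\hat q\|_3\le C\delta$ by (4.2). Taking $\chi=\hat q$ in (A.12) and using (A.11) gives the bound for $\hat u$. ∎

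### A.4 Proofs for Section 6

*Proof of Proposition 6.1.* Work under $\bar{\mathbb P}$, with filtration $(\bar{\mathcal F}_t)$, and suppose that $q=0$. Put $Z=(Y,X)$ and $\Delta=T-t$. We let $\Delta\downarrow0$. Since $d\mathbb P^*/d\mathbb P^0$ is bounded, increments of $Z$ on $[t,T]$ are $O(\Delta^{1/2})$ in every $L^p$.

Here $\phi_s=\ell_0(Z_s)-\mathbb E[\ell_0(Z_s)|Y]$, so $\|\phi_s-\phi_t\|_{L^2}\le C\Delta^{1/2}$ for $s\in[t,T]$. Projecting (3.4) onto the orthogonal complement of $L^2(\bar{\mathcal F}_t)$ gives
$$
\|z\mathbf 1_{[t,T]}\|_2\le\Big\|\int_t^T(\phi_s-\phi_t+F_s[z])\,ds\Big\|_{L^2}.
$$
For small $\Delta$, (A.1) allows us to absorb the term containing $F$. We obtain $\|z\mathbf 1_{[t,T]}\|_2\le C\Delta^{3/2}$, and then $\|\int_t^TF_s[z]ds\|_{L^2}\le C\Delta^2$.

Fix $t_0<T$ and a bounded $\bar{\mathcal F}_{t_0}$-measurable $\psi$ with $\mathbb E[\psi|Y]=0$. For $t\ge t_0$, multiply (3.4) by $\psi\,(B^*_T-B^*_t)$ and take expectations. The $dW$-integral contributes zero. So do all $\bar{\mathcal F}_t$-measurable terms and all functions of $Y$. Hence
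$$
\mathbb E\Big[\psi\,(B^*_T-B^*_t)\int_t^T\big(\ell_0(Z_s)-\ell_0(Z_t)\big)ds\Big]=O(\Delta^{5/2}).\tag{A.18}
$$

By Girsanov's theorem, $Z_T$ has a density. Rademacher's theorem then shows that $\ell_0$ is a.s. differentiable at $Z_T$. Expanding about $Z_T$ and using dominated convergence gives, in $L^2$ and uniformly for $s\in[t,T]$,
$$
\ell_0(Z_s)-\ell_0(Z_t)=\nabla\ell_0(Z_T)\cdot(Z_s-Z_t)+o(\Delta^{1/2}).
$$
With the same error we may replace $\nabla\ell_0(Z_T)$ by its conditional expectation given $\bar{\mathcal F}_t$, by martingale convergence in $L^4$. We may also discard the drift of $Z$, since $\mathbb E\int_0^T|u^*_s|^2ds<\infty$.

Put $G=\nabla_y\ell_0(Z_T)$. The left side of (A.18) is then
$$
\tfrac12\sigma_Y\Delta^2\,\mathbb E[\psi G]+o(\Delta^2),
$$
so $\mathbb E[\psi G]=0$.

Apply this to the components of $G_{t_0}-\mathbb E[G_{t_0}|Y]$, where $G_{t_0}=\mathbb E[G|\bar{\mathcal F}_{t_0}]$. These are $\bar{\mathcal F}_{t_0}$-measurable because $g^y$ is non-anticipating. Letting $t_0\uparrow T$ gives $G=\mathbb E[G|Y]$.

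The law of $Y_T$ and the conditional law of $X_T$ given $Y$ are both equivalent to Lebesgue measure. Thus, for almost every $y$, the function $\nabla_y\ell_0(y,\cdot)$ is almost everywhere constant. It follows that $\nabla_x\nabla_y\ell_0=0$ in the sense of distributions, so $\ell_0(y,x)=\ell_1(y)+\ell_2(x)$. This contradicts the hypothesis. ∎
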